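\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hil}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\conv}{Conv}
\DeclareMathOperator{\kl}{kl}

\title{Optimal Robust Selection in Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many robust learning procedures end by selecting one of $n$ candidate vectors, of which
$t$ may be arbitrary. If the remaining candidates are within an unknown distance $r$ of
the target, the selected one should be within distance $Cr$. The classical median distance
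rule achieves $C=3$ in every metric space, and Hsu and Sabato (2016) left open the best
factor that a selection rule can achieve in a Hilbert space. We show that it is exactly
$\sqrt{2m/(m-1)}$, where $m=\lceil n/t\rceil-1$, whenever the dimension is at least $m$.
Thus neither of their bounds is tight, and selection costs a factor of $\sqrt2$ however
rare the outliers are. We give a polynomial-time approximation scheme, and we show that
the input nearest to the geometric median is optimal whenever $t$ divides $n$. The same
rule has Byzantine robustness coefficient at most $n/(n-2t)$, which no selection rule can
improve if $n$ is even or $n\ge3t$. Finally, we determine the exact error exponent of
confidence amplification by selection, for every permitted loss of accuracy.
\end{abstract}

\section{Introduction}

A learner that succeeds with constant probability can be made reliable by running it on
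several independent samples and combining the results. This is a basic tool for learning
from heavy-tailed data~\cite{NY,HS,Minsker}. A server in Byzantine-tolerant learning has
the same task when it combines the updates of its clients~\cite{Krum,Allouah}. In both
cases, most of the candidates are close to an unknown target and nothing is known about
the others.

It is often desirable to \emph{select} one of the candidates. If all candidates are sparse,
have low rank, or belong to some other non-convex model, then so does the selected one.
Averages and geometric medians do not preserve such properties. The median distance
rule~\cite{NY,HS}, the medoid and Krum~\cite{Krum} are all selection rules. The question
is how much accuracy a rule of this kind must give up.

Hsu and Sabato~\cite{HS} formalized the task as \emph{robust distance approximation}. A
rule has factor $C$ if its output is within distance $Cr$ of the center of every ball of
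radius $r$ that contains $n-t$ of the inputs. They called selection rules
\emph{set-based}, and compared the known rules with lower bounds that hold for all rules.
In terms of $m=\lceil n/t\rceil-1$, their results place the optimal set-based factor in
Hilbert spaces between $\sqrt{(m+1)/(m-1)}$ and $3$. The lower bound tends to $1$ as
outliers become rare, so these bounds do not even decide whether selection has a cost in
that limit.

This work closes the gap for all $n$ and $t$. The optimal factor is
\[
C_m=\sqrt{\frac{2m}{m-1}},
\]
which decreases from $2$ to $\sqrt2$ as $m$ grows. To attain it, we find a point from which
no $n-t$ inputs are seen within a narrow cone, and we select the input nearest to that
point. The geometric median gives the right cone angle when $n/t$ is an integer. The main
difficulty is to prove that $n/t$ can always be rounded \emph{up}. This matters most near
the breakdown point: for $n=2t+1$, the geometric median argument gives the factor
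$\sqrt{n+1}$, while the optimum is $2$.

\medskip\noindent\textbf{Our contributions:}
\begin{enumerate}
\item \textbf{The necessary cost of selection.} In Section~\ref{sec:lower}, we show that
no selection rule has a factor below $C_m$ in dimension at least $m$.

\item \textbf{An optimal selection rule.} In Section~\ref{sec:optimal}, we show that $C_m$
is attained in every Hilbert space. The proof uses a dimension-free centerpoint theorem
for cones, which we derive from an integrality property of inner product matrices.

\item \textbf{Efficient selection.} In Section~\ref{sec:efficient}, we attain $C_m+\eta$
with $n^{O(1/\eta^2)}$ operations on the pairwise distances. We also show that the input
nearest to the geometric median has factor $\sqrt{2(n-t)/(n-2t)}$, without knowledge
of~$t$.

\item \textbf{Sharp bounds for related guarantees.} In Section~\ref{sec:relations}, we
find the optimal Byzantine robustness coefficient of selection rules when $n$ is even or
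$n\ge3t$. We also find the optimal error exponent of confidence amplification by
selection.
\end{enumerate}

\section{Background and Related Work}

\noindent\textbf{Robust distance approximation.}
The selection rule with factor $3$ goes back to Nemirovski and Yudin~\cite{NY}. Hsu and
Sabato~\cite{HS} removed the need to know $r$. Their Hilbert space lower bounds use a
regular simplex, and ours uses the same inputs with a different target.
Minsker~\cite{Minsker} analyzed the geometric median, which is not a selection rule,
through the directions in which it sees the inputs. We use his argument in
Theorem~\ref{thm:gm}.

\smallskip\noindent\textbf{Byzantine-tolerant aggregation.}
Allouah et al.~\cite{Allouah} introduced $(t,\kappa)$-robustness and proved it for Krum
with $\kappa=6(n-t)/(n-2t)$. Bareilles et al.~\cite{Bareilles} refined the analysis of Krum
and extended it to MultiKrum. Paz et al.~\cite{Paz} showed that $n/(n-2t)$ is the optimal
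coefficient for binary rules when $n$ is even. We attain the same value when selecting
among arbitrary vectors. Cambus et al.~\cite{Cambus} measure the error relative to the
minimum enclosing ball of the honest inputs. They prove the factor $(3n-2t)/(n-2t)$ for the
medoid, and propose minimizing the worst relative distance to all candidate balls.
Algorithm~\ref{alg:opt} applies this min-max principle with the output restricted to the
inputs.

\smallskip\noindent\textbf{Centerpoints and plurality points.}
Rado's centerpoint theorem~\cite{Rado} concerns halfspaces, and its guarantee deteriorates
with the dimension. Versions for wedges and cones appear in~\cite{EHM}. Filtser and
Filtser~\cite{FF} used Apollonian balls to express approximate plurality in spatial voting
through balls that contain a majority. Cookson et al.~\cite{CDO} used Scarf's theorem to
select representative agents with approximation factor $2$ in any metric space. Together,
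these two results give the upper bound $2$ for our problem, which is the case $m=2$ of
Theorem~\ref{thm:main}. Our proof is different and gives a smaller, optimal factor for
every $m\ge3$.

\section{Model}

Let $\Hil$ be a real Hilbert space, and let $n,t$ be integers with $t\ge1$ and $n>2t$. The
inputs are $x_1,\dots,x_n\in\Hil$, always counted with multiplicity. A \emph{selection
rule} maps the inputs to one of them. Unless stated otherwise,
\[
m=\lceil n/t\rceil-1,\qquad\text{so that}\qquad m\ge2\quad\text{and}\quad mt<n\le(m+1)t .
\]

\begin{definition}[Approximation factor~\cite{HS}]
For $w\in\Hil$, let $\Delta(w)$ be the smallest radius of a closed ball around $w$ that
contains at least $n-t$ inputs. For $x\in\Hil$, let
\[
\Phi(x)=\inf\{C\ge0:\ \|x-w\|\le C\,\Delta(w)\text{ for all }w\in\Hil\},
\]
with $\inf\emptyset=\infty$. A rule has factor $C$ if its output $x$ always satisfies
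$\Phi(x)\le C$.
\end{definition}

Hsu and Sabato fix $\alpha\in(0,1/2)$, consider balls with more than $(1/2+\alpha)n$
inputs, and ask for a factor that holds for all $n$. This corresponds to
$t=\lceil(1/2-\alpha)n\rceil-1$. If $t=0$, any input has factor $1$. Otherwise
$m\ge m_\alpha:=\lfloor 2/(1-2\alpha)\rfloor$, with equality for $n=m_\alpha+1$. In their
parametrization, our result therefore says that the optimal set-based factor over Hilbert
spaces is $C_{m_\alpha}$.

\begin{definition}[$\gamma$-center]
Let $0\le\gamma<1$. A point $p\in\Hil$ is a $\gamma$-center if, for every unit vector $u$,
at least $t+1$ inputs satisfy $\ip{x_i-p}{u}\le\gamma\|x_i-p\|$.
\end{definition}

Equivalently, no open circular cone with apex $p$ and half-angle $\arccos\gamma$ contains
$n-t$ inputs.

\section{Necessary cost of selection}\label{sec:lower}

We begin with the lower bound. It places the target opposite to the selected input.

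\begin{theorem}\label{thm:lower}
If $\dim\Hil\ge m$, then no selection rule has a factor smaller than $C_m$.
\end{theorem}
\begin{proof}
Let $e_1,\dots,e_{m+1}$ be unit vectors with $\ip{e_i}{e_j}=-1/m$ for $i\ne j$. Since
$n\le(m+1)t$, we can place all inputs on these vectors with at most $t$ on each. Suppose
that the rule selects $e_j$, and let $w=-e_j$. At least $n-t$ inputs differ from $e_j$, and
each of them is at distance $\sqrt{2-2/m}$ from $w$. As $\|e_j-w\|=2$, we obtain
$\Phi(e_j)\ge2/\sqrt{2-2/m}=C_m$.
\end{proof}

\section{Optimal algorithm for selection}\label{sec:optimal}

We first reduce selection to finding a $\gamma$-center, and then prove that a
$(1/m)$-center always exists.

\begin{lemma}\label{lem:round}
If $p$ is a $\gamma$-center and $x$ is an input nearest to $p$, then
$\Phi(x)\le\sqrt{2/(1-\gamma)}$.
\end{lemma}
\begin{proof}
Translate so that $p=0$, and let $w=su$ with $s\ge0$ and $\|u\|=1$. At least $n-t$ inputs
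are within distance $\Delta(w)$ of $w$. One of them, say $v$, must therefore satisfy
$\ip vu\le\gamma\|v\|$. Hence
\[
\Delta(w)^2\ge\|v\|^2+s^2-2\gamma s\|v\|
=\frac{1-\gamma}{2}(\|v\|+s)^2+\frac{1+\gamma}{2}(\|v\|-s)^2 .
\]
The claim follows because $\|x-w\|\le\|x\|+s\le\|v\|+s$.
\end{proof}

The next theorem is what allows us to round $n/t$. For a nonnegative vector $\lambda$, we
write $|\lambda|$ for the sum of its entries.

\begin{theorem}\label{thm:int}
Let $u_1,\dots,u_N$ and $v_1,\dots,v_J$ lie in the unit ball of a Hilbert space, and let
$H_{ij}=\ip{u_i}{v_j}$. Suppose that $\lambda\in\R_{\ge0}^N$ and $\mu\in\R_{\ge0}^J$ satisfy
\begin{align}
\textstyle\sum_i\lambda_iH_{ij}&\ge1\quad\text{for all }j,\label{eq:cover}\\
\textstyle\sum_{j:\,H_{ij}>0}\mu_j&\le1\quad\text{for all }i.\label{eq:pack}
\end{align}
Then $|\mu|\le\lfloor|\lambda|\rfloor$.
\end{theorem}
\begin{proof}
Call a triple $(H,\lambda,\mu)$ as in the statement a \emph{system}. Since $H_{ij}\le1$,
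every system satisfies
\begin{equation}\label{eq:weak}
|\mu|\le\sum_{i,j}\lambda_iH_{ij}\mu_j\le|\lambda| .
\end{equation}
A counterexample is thus a system with $k<|\mu|\le|\lambda|<k+1$ for an integer $k$. Assume
that one exists, and take one with $N+J$ minimal. Fix its $k$, its $\mu$, and the set
$Z=\{(i,j):H_{ij}>0\}$.

Call an $N\times J$ matrix \emph{admissible} if it has the form $(\ip{u_i'}{v_j'})$ for
vectors of norm at most $1$, and its entries outside $Z$ are nonpositive. The admissible
matrices form a compact convex set, as they are the off-diagonal blocks of a compact convex
set of Gram matrices. Each of them satisfies \eqref{eq:pack}. Replace $(H,\lambda)$ by a
pair that minimizes $|\lambda|$ over all admissible $H$ and all $\lambda\ge0$ satisfying
\eqref{eq:cover}, and denote the minimum by $\theta$. By \eqref{eq:weak}, this is again a
counterexample, and $k<\theta<k+1$. We will reach a contradiction by showing that
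$\theta\in\{1,2\}$.

\smallskip\noindent\emph{Step 1: $H$ is square and invertible.}
The nonnegative solutions of \eqref{eq:pack} form a polytope, which is bounded by
\eqref{eq:weak}. A vertex with the largest sum has at most $N$ nonzero entries. Deleting
the columns where it vanishes leaves a counterexample, so $J\le N$.

Next, fix $H$ and consider the linear program that minimizes $|\lambda|$ subject to
$\lambda\ge0$ and \eqref{eq:cover}. Every optimal solution is strictly positive, since
otherwise we could delete a row. Take $\lambda$ to be an optimal vertex. Then $N$ linearly
independent constraints in \eqref{eq:cover} are tight. It follows that $J=N$, that $H$ is
invertible, and that $H^\top\lambda=\one$.

By complementary slackness, the optimal dual solution is $\nu=H^{-1}\one$, so $\nu\ge0$.
Suppose that $\nu_j=0$. The $j$-th column of $H^{-\top}$ is then a nonzero vector with sum
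zero. Moving $\lambda$ in this direction preserves \eqref{eq:cover} and $|\lambda|$ until
some entry of $\lambda$ becomes zero, which is impossible. Hence $\nu>0$.

If $H'$ is admissible and close to $H$, then $(H')^{-\top}\one$ is positive and satisfies
\eqref{eq:cover} for $H'$. Therefore
\begin{equation}\label{eq:localmin}
\one^\top(H')^{-1}\one\ \ge\ \one^\top H^{-1}\one=\theta
\qquad\text{for all admissible $H'$ close to $H$.}
\end{equation}

\smallskip\noindent\emph{Step 2: first-order conditions.}
The derivative of the left side of \eqref{eq:localmin} at $H$ in direction $H'-H$ is
$-\lambda^\top(H'-H)\nu$. By convexity, $H$ maximizes $\lambda^\top H'\nu$ over all
admissible $H'$. This is a semidefinite program in the Gram matrix of the $2N$ vectors. It
is strictly feasible: take diagonal blocks $I/2$ and a small negative constant in every
other entry. Hence it has Lagrange multipliers $\xi_i,\zeta_j\ge0$ for the norm constraints
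and $W_{ij}\ge0$ for the sign constraints, where we set $W_{ij}=0$ on $Z$. They satisfy
\[
\xi_i(1-\|u_i\|^2)=\zeta_j(1-\|v_j\|^2)=W_{ij}H_{ij}=0 .
\]
With $M_{ij}=\lambda_i\nu_j-W_{ij}$, the vectors $u_i,v_j$ are an unconstrained maximizer of
\[
\sum_{i,j}M_{ij}\ip{u_i}{v_j}-\frac12\sum_i\xi_i\|u_i\|^2-\frac12\sum_j\zeta_j\|v_j\|^2 .
\]
Thus $\sum_jM_{ij}v_j=\xi_iu_i$ and $\sum_iM_{ij}u_i=\zeta_jv_j$. Taking the inner product
of the first equation with $u_i$ gives $\xi_i\|u_i\|^2=\lambda_i(H\nu)_i=\lambda_i>0$. So
$\|u_i\|=1$ and $\xi_i=\lambda_i$. In the same way, $\|v_j\|=1$ and $\zeta_j=\nu_j$.

Put $a_i=\sqrt{\lambda_i}$, $b_j=\sqrt{\nu_j}$ and $O_{ij}=M_{ij}/(a_ib_j)$. Let $U$ and $V$
have the columns $a_iu_i$ and $b_jv_j$. The two equations become $VO^\top=U$ and $UO=V$.
The columns of $U$ are independent because $H$ is invertible. Hence $O$ is orthogonal and
$\Gamma=U^\top U$ is positive definite. After an isometry, all vectors lie in $\R^N$, with
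$U=\Gamma^{1/2}$ and $V=\Gamma^{1/2}O$. We record that
\begin{equation}\label{eq:structure}
\Gamma_{ii}=a_i^2,\quad (O^\top\Gamma O)_{jj}=b_j^2,\quad (\Gamma O)_{ij}=a_ib_jH_{ij},
\quad\text{and}\quad O_{ij}=a_ib_j\ \text{ if }H_{ij}\ne0 .
\end{equation}
The identities $H\nu=\one$ and $H^\top\lambda=\one$ read $\Gamma Ob=a$ and
$O^\top\Gamma a=b$. They give $\Gamma^2a=a$, and so $\Gamma a=a$ and $O^\top a=b$.

\smallskip\noindent\emph{Step 3: the largest eigenvalue of $\Gamma$ is $1$, and it is simple.}
For $z\in\R^N$, define
\[
f_i=z_i/a_i,\qquad g_j=(O^\top z)_j/b_j,\qquad F=\diag(f),\qquad G=O\diag(g)O^\top .
\]
The matrices $F$ and $G$ are symmetric, and $Fa=Ga=z$. By \eqref{eq:structure}, we have
$(\Gamma O)_{ij}O_{ij}=(\Gamma O)_{ij}a_ib_j$ for all $i,j$. We substitute this in
$(\Gamma G)_{ii}=\sum_j(\Gamma O)_{ij}O_{ij}g_j$ and in
$(O^\top\Gamma FO)_{jj}=\sum_i(\Gamma O)_{ij}O_{ij}f_i$. Together with the first two
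identities of \eqref{eq:structure}, this gives
\begin{equation}\label{eq:diag}
\begin{aligned}
(\Gamma F)_{ii}&=a_iz_i, &\qquad (\Gamma G)_{ii}&=a_i(\Gamma z)_i,\\
(O^\top\Gamma GO)_{jj}&=b_j(O^\top z)_j, & (O^\top\Gamma FO)_{jj}&=b_j(O^\top\Gamma z)_j .
\end{aligned}
\end{equation}
Consequently, $\tr(\Gamma F^2)=\tr(\Gamma G^2)=\|z\|^2$ and
$\tr(\Gamma FG)=\tr(\Gamma GF)=z^\top\Gamma z$, so that
\begin{equation}\label{eq:trace}
\tr\big(\Gamma(F\pm G)^2\big)=2\,z^\top(I\pm\Gamma)z .
\end{equation}
The version with the minus sign shows that $\Gamma\preceq I$.

It also shows that $F=G$ whenever $\Gamma z=z$. In that case $f_iO_{ij}=O_{ij}g_j$, and
hence $f_i=g_j$ whenever $H_{ij}\ne0$. If $z$ is not a multiple of $a$, then $f$ is not
constant. The rows with $f_i=f_1$ and the columns with $g_j=f_1$ then split $H$ into two
diagonal blocks. Restricting $\lambda$ and $\mu$ to these blocks gives two smaller systems,
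for which the theorem holds. Adding the two conclusions gives
$|\mu|\le\lfloor\theta\rfloor$, a contradiction. So the eigenvalue $1$ is simple.

If $N=1$, then $\theta=\Gamma_{11}=1$. From now on, let $N\ge2$. Let $\tau\in(0,1)$ be the
smallest eigenvalue of $\Gamma$, and let $z$ be a corresponding unit eigenvector. Note that
$z\perp a$.

\smallskip\noindent\emph{Step 4: second-order conditions.}
As in Forster's transformation~\cite{Forster}, we apply a linear map to the $u_i$ and its
inverse transpose to the $v_j$, and then normalize. This preserves the signs of all inner
products. For the chosen $z$, put
\[
X=F+G,\qquad B=\tfrac12\big(\Gamma^{1/2}X\Gamma^{-1/2}+\Gamma^{-1/2}X\Gamma^{1/2}\big).
\]
The matrix $B$ is symmetric. For $s\in\R$, let $\rho_i(s)=\|e^{sB}u_i\|$ and
$\sigma_j(s)=\|e^{-sB}v_j\|$. The matrix $H(s)$ with entries
$H_{ij}/(\rho_i(s)\sigma_j(s))$ is admissible, and
$\one^\top H(s)^{-1}\one=\sigma(s)^\top H^{-1}\rho(s)$. With $c_i=\ip{u_i}{Bu_i}$ and
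$d_j=\ip{v_j}{Bv_j}$, we have
\begin{align*}
\rho_i(s)&=1+sc_i+s^2\big(\|Bu_i\|^2-c_i^2/2\big)+o(s^2),\\
\sigma_j(s)&=1-sd_j+s^2\big(\|Bv_j\|^2-d_j^2/2\big)+o(s^2).
\end{align*}
Since $UU^\top=VV^\top=\Gamma$, the coefficient of $s^2$ in $\one^\top H(s)^{-1}\one$ is
\[
Q=2\tr(\Gamma B^2)-\frac12\sum_i\lambda_ic_i^2-\frac12\sum_j\nu_jd_j^2-d^\top H^{-1}c ,
\]
and $Q\ge0$ by \eqref{eq:localmin}. We have $U^\top BU=(\Gamma X+X\Gamma)/2$ and
$V^\top BV=O^\top U^\top BUO$, so \eqref{eq:diag} gives
\[
a_ic_i=(1+\tau)z_i,\qquad b_jd_j=(1+\tau)(O^\top z)_j .
\]
Moreover, $H^{-1}=\diag(b)\,O^\top\Gamma^{-1}\diag(a)$, and hence
$d^\top H^{-1}c=(1+\tau)^2/\tau$. Therefore
\begin{equation}\label{eq:second}
0\le Q=2\tr(\Gamma B^2)-\frac{(1+\tau)^3}{\tau}.
\end{equation}

Now write $X$ and $B$ in an orthonormal eigenbasis of $\Gamma$, with eigenvalues
$\tau_h\in[\tau,1]$. Then $B_{hl}=X_{hl}(\tau_h+\tau_l)/(2\sqrt{\tau_h\tau_l})$. By
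\eqref{eq:trace}, $\tr(\Gamma X^2)=2(1+\tau)$, and thus
\[
\tr(\Gamma B^2)=\sum_{h,l}\tau_hX_{hl}^2\,\frac{(\tau_h+\tau_l)^2}{4\tau_h\tau_l}
\le\frac{(1+\tau)^2}{4\tau}\tr(\Gamma X^2)=\frac{(1+\tau)^3}{2\tau}.
\]
By \eqref{eq:second}, equality holds. This forces $X_{hl}=0$ unless
$\{\tau_h,\tau_l\}=\{1,\tau\}$. The eigenvalue $1$ is simple, with unit eigenvector
$\hat a=a/\sqrt\theta$, and $X\hat a=2z/\sqrt\theta$. It follows that
\[
X=\frac{2}{\sqrt\theta}\big(\hat az^\top+z\hat a^\top\big),\qquad\text{and so}\qquad
2(1+\tau)=\tr(\Gamma X^2)=\frac{4(1+\tau)}{\theta}.
\]
Hence $\theta=2$, which completes the contradiction.
\end{proof}

We use this theorem to show that the cones that rule out a point as a center all lean to
one side. A fixed point argument in the style of Browder~\cite{Browder} then gives a point
that no cone rules out.

\begin{theorem}\label{thm:center}
Every list of inputs has a $(1/m)$-center.
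\end{theorem}
\begin{proof}
Let $E$ be the linear span of the inputs. We may assume that $E\ne\{0\}$. For $p\in E$, let
$D(p)$ be the set of all $u\in E$ with $\|u\|\le1$ such that at least $n-t$ inputs satisfy
$\ip{x_j-p}{u}>\|x_j-p\|/m$. If $D(p)$ is empty, then $p$ is a $(1/m)$-center, because
projecting a unit vector onto $E$ does not change these inner products.

We first claim that $0\notin\conv D(p)$ for every $p$. Suppose that $\sum_i\omega_iu_i=0$
is a convex combination of finitely many $u_i\in D(p)$. Let $z_j=(x_j-p)/\|x_j-p\|$, with
$z_j=0$ if $x_j=p$. Let $\gamma$ be the smallest of those inner products $\ip{u_i}{z_j}$
that exceed $1/m$. The vectors
\[
\frac{(u_i,\sqrt\gamma)}{\sqrt{1+\gamma}}\qquad\text{and}\qquad
\frac{(-z_j,\sqrt\gamma)}{\sqrt{1+\gamma}}
\]
lie in the unit ball of $E\oplus\R$ and have inner products
$H_{ij}=(\gamma-\ip{u_i}{z_j})/(1+\gamma)$. The weights $\lambda_i=(1+1/\gamma)\omega_i$
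satisfy \eqref{eq:cover} with equality. Each row of $H$ has at most $t$ positive entries, so
$\mu_j=1/t$ satisfies \eqref{eq:pack}. Theorem~\ref{thm:int} gives
$n/t\le\lfloor1+1/\gamma\rfloor\le m$, which contradicts $mt<n$.

Now let $K$ be the closed ball in $E$ of radius $R=(m+1)\max_j\|x_j\|$ around the origin.
If $\|p\|=R$ and $u\in D(p)$, then for some $j$,
\begin{equation}\label{eq:inward}
\ip pu<\ip{x_j}{u}-\frac{\|x_j-p\|}{m}\le\|x_j\|-\frac{R-\|x_j\|}{m}\le0 .
\end{equation}
Suppose that $D(p)\ne\emptyset$ for all $p\in K$. The sets $\{p\in K:u\in D(p)\}$ are
relatively open and cover $K$. A partition of unity subordinate to a finite subcover gives a
continuous map $\psi$ on $K$ with $\psi(p)\in\conv D(p)$. By the claim, $\psi$ has no zero.
By Brouwer's theorem, the map $p\mapsto R\psi(p)/\|\psi(p)\|$ has a fixed point. This point
satisfies $\|p\|=R$ and $\ip{p}{\psi(p)}>0$, which contradicts \eqref{eq:inward}.
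\end{proof}

\begin{algorithm}[t]
\caption{Min-max selection}\label{alg:opt}
\begin{algorithmic}[1]
\State evaluate $\Phi(x_i)$ for $i=1,\dots,n$
\State \Return the first input with the smallest value
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Algorithm~\ref{alg:opt} has factor $C_m=\sqrt{2m/(m-1)}$ in every Hilbert space. If
$\dim\Hil\ge m$, this factor is optimal among all selection rules.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:center} and Lemma~\ref{lem:round}, some input $x$ satisfies
$\Phi(x)\le\sqrt{2/(1-1/m)}=C_m$. Optimality is Theorem~\ref{thm:lower}.
\end{proof}

\section{Efficient algorithms for selection}\label{sec:efficient}

The center in Theorem~\ref{thm:center} only certifies that a good input exists. To find
such an input, it suffices to test each of the $n$ candidates approximately. We do so with
the Apollonian ball identity, as in~\cite{FF}, and Maurey's sampling
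argument~\cite{Pisier}.

\begin{theorem}\label{thm:ptas}
For every $\eta\in(0,1]$, an input $x$ with $\Phi(x)\le C_m+\eta$ can be found from the
pairwise distances in $n^{O(1/\eta^2)}$ arithmetic operations.
\end{theorem}
\begin{proof}
Let $C=C_m$, $C'=C+\eta$ and $L=\lceil25/\eta^2\rceil$. Reject an input $x$ if there is an
average $y$ of $L$ inputs, with repetitions allowed, such that at least $n-t$ inputs $v$
satisfy $C\|v-y\|<\|v-x\|$. Return any input that is not rejected. For
$y=\frac1L\sum_lv_l$, we have
\[
\|v-y\|^2=\frac1L\sum_l\|v-v_l\|^2-\frac1{2L^2}\sum_{l,l'}\|v_l-v_{l'}\|^2 ,
\]
which gives the running time. For correctness, we use that for $\rho>1$ and
$y=w+(x-w)/\rho^2$,
\begin{equation}\label{eq:apollonius}
\rho^2\|v-y\|^2-\|v-x\|^2=(\rho^2-1)\Big(\|v-w\|^2-\frac{\|x-w\|^2}{\rho^2}\Big).
\end{equation}
Every $y$ has this form for some $w$. Taking $\rho=C$, we see that a rejected input has
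$\Delta(w)<\|x-w\|/C$ for some $w$. By Theorem~\ref{thm:main}, some input is not rejected.

Conversely, suppose that $\|x-w\|>C'r$ with $r=\Delta(w)$, and let $S$ consist of $n-t$
inputs within distance $r$ of $w$. By \eqref{eq:apollonius}, there is a point $y_0$ with
$C'\|v-y_0\|<\|v-x\|$ for all $v\in S$. Projecting onto $\conv S$ does not increase
distances to points of $S$, so we may assume that $y_0\in\conv S$. Draw $L$ independent
points from a distribution on $S$ with mean $y_0$. The variance of each is at most $r^2$,
so some outcome has an average $y$ with $\|y-y_0\|\le r/\sqrt L$. Every $v\in S$ has
$\|v-x\|>(C'-1)r$, and hence
\[
\|v-y\|<\Big(\frac1{C'}+\frac1{(C'-1)\sqrt L}\Big)\|v-x\|\le\frac{\|v-x\|}{C}.
\]
The last step uses $CC'/(C'-1)\le C^2/(C-1)<5\le\eta\sqrt L$, which holds because
$\sqrt2\le C\le2$. Thus $x$ is rejected.
\end{proof}

Next, we consider a much simpler rule, which does not depend on $t$.

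\begin{definition}[Rounded median]
Let $p$ be a geometric median, that is, a minimizer of $\sum_i\|x_i-p\|$. The rounded median
is an input nearest to $p$.
\end{definition}

\begin{theorem}\label{thm:gm}
The rounded median has factor $\sqrt{2(n-t)/(n-2t)}$. This equals $C_m$ if $t$ divides $n$.
\end{theorem}
\begin{proof}
The optimality condition for $p$ gives vectors $z_i$ with $\|z_i\|\le1$,
$x_i-p=\|x_i-p\|z_i$ and $\sum_iz_i=0$. For every unit vector $u$ and every set $S$ of
$n-t$ indices, it follows that
\begin{equation}\label{eq:gm}
\frac1{n-t}\sum_{i\in S}\ip{z_i}{u}=-\frac1{n-t}\sum_{i\notin S}\ip{z_i}{u}\le\frac{t}{n-t}.
\end{equation}
So $p$ is a $\frac{t}{n-t}$-center, and Lemma~\ref{lem:round} applies. If $t$ divides $n$,
then $t/(n-t)=1/m$.
\end{proof}

\section{Relations to other robustness guarantees}\label{sec:relations}

We now turn to the two settings from the introduction. In Byzantine-tolerant learning, the
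error is usually compared with the variance of the honest inputs. For a set $S$ of indices,
write
\[
\bar x_S=\frac1{|S|}\sum_{i\in S}x_i,\qquad V_S=\frac1{|S|}\sum_{i\in S}\|x_i-\bar x_S\|^2 .
\]

\begin{definition}[$(t,\kappa)$-robustness~\cite{Allouah}]
A rule is $(t,\kappa)$-robust if its output $x$ always satisfies
$\|x-\bar x_S\|^2\le\kappa V_S$ for all $S$ with $|S|=n-t$.
\end{definition}

\begin{theorem}\label{thm:kappa}
The rounded median is $(t,\kappa)$-robust with $\kappa=n/(n-2t)$. If $\dim\Hil\ge2$, and
$n$ is even or $n\ge3t$, then no selection rule achieves a smaller $\kappa$.
\end{theorem}
\begin{proof}
Let $\gamma=t/(n-t)$, so that $(1+\gamma)/(1-\gamma)=n/(n-2t)$. Translate the geometric
median to the origin, let $x$ be the output, and put $h=\|x\|$. Choose a unit vector $u$
with $\bar x_S=\|\bar x_S\|u$. Put $\ell=\|\bar x_S\|+h$, and note that
$\|x-\bar x_S\|\le\ell$. Let $r_i=\|x_i\|\ge h$ and $\gamma_i=\ip{z_i}{u}$, with $z_i$ as in
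\eqref{eq:gm}. Then
\begin{align*}
\ip{x_i+hu}{u}&=\tfrac{1+\gamma_i}{2}(r_i+h)-\tfrac{1-\gamma_i}{2}(r_i-h)
\ \le\ \tfrac{1+\gamma_i}{2}(r_i+h),\\
\|x_i+hu\|^2&=\tfrac{1+\gamma_i}{2}(r_i+h)^2+\tfrac{1-\gamma_i}{2}(r_i-h)^2
\ \ge\ \tfrac{1+\gamma_i}{2}(r_i+h)^2 .
\end{align*}
Hence $\ip{x_i+hu}{u}\le\sqrt{(1+\gamma_i)/2}\,\|x_i+hu\|$. Over $i\in S$, the left side has
average $\ell$, and $\|x_i+hu\|^2$ has average $\ell^2+V_S$. The Cauchy--Schwarz inequality
and \eqref{eq:gm} give $\ell^2\le\frac{1+\gamma}{2}(\ell^2+V_S)$, that is,
$\ell^2\le\frac{1+\gamma}{1-\gamma}V_S$.

For the lower bound, take $n$ unit vectors with sum zero, each of which occurs at least $t$
times. For even $n$, two opposite groups of equal size suffice, as in the binary setting
of~\cite{Paz}. For $n\ge3t$, use three groups whose sizes differ by at most one. These sizes
are the side lengths of a possibly degenerate triangle, and the directions of its sides give
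the vectors. If the rule selects $x$, let $S$ omit $t$ copies of $x$. Then
$\bar x_S=-\gamma x$ and $V_S=1-\gamma^2$, so
$\|x-\bar x_S\|^2=\frac{1+\gamma}{1-\gamma}V_S$.
\end{proof}

In confidence amplification, the inputs are independent, and a rule could try to exploit
this. We show that it gains nothing in the exponent. Fix $q\in(0,1/2)$ and $C\ge1$. Suppose
that the inputs are i.i.d., and that $\Pr[\|x_i-w\|>r]\le q$ for some unknown $w$ and
$r\ge0$. A rule \emph{fails} if its output is at distance more than $Cr$ from $w$. Let
$\delta_n$ be the infimum, over measurable selection rules, of the worst-case failure
probability. We write $\kl(a,q)=a\ln\frac aq+(1-a)\ln\frac{1-a}{1-q}$.

\begin{theorem}\label{thm:amplify}
Let $\Hil$ be separable and infinite-dimensional. Let $k$ be the smallest integer $k\ge2$
with $C_k\le C$, and let $k=\infty$ if $C\le\sqrt2$. If $q<1/k$, then
\[
\lim_{n\to\infty}\frac1n\ln\frac1{\delta_n}=\kl(1/k,q).
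\]
If $q\ge1/k$, then $\delta_n\ge1/\lceil1/q\rceil$ for all $n$.
\end{theorem}
\begin{proof}
Suppose that $q<1/k$ and $n>k$. Run Algorithm~\ref{alg:opt} with $t=\lceil n/k\rceil-1$. It
is measurable, because each condition $\Phi(x_i)\le c$ defines a closed set of inputs. Since
$kt<n$, it has factor $C_k$. It can therefore fail only if at least $n/k$ inputs are at
distance more than $r$ from $w$. By the Chernoff bound, $\delta_n\le e^{-n\kl(1/k,q)}$.

For the lower bounds, let $l$ be an integer with $2\le l\le k$. Take unit vectors
$e_1,\dots,e_l$ with pairwise inner products $-1/(l-1)$, and put $r=\sqrt{2-2/(l-1)}$. For
the target $w=-e_j$, all of these vectors except $e_j$ are at distance $r$. Selecting $e_j$
is a failure, because $Cr<2$ by the minimality of $k$. Let $P_0$ be the uniform distribution
on the $l$ vectors. For every rule, there is a $j$ such that it selects $e_j$ with
probability at least $1/l$ under $P_0^n$.

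If $q\ge1/k$, take $l=\lceil1/q\rceil\le k$. Then $P_0$ is itself a permitted distribution
for the target $-e_j$, so $\delta_n\ge1/l$.

If $q<1/k$, take $l=k$. Let $P_j$ give probability $q$ to $e_j$ and $(1-q)/(k-1)$ to each
other vector. It is permitted for the target $-e_j$, and the Kullback--Leibler divergence of
$P_0$ from $P_j$ is $\kl(1/k,q)$. Fix $\varepsilon>0$. By the law of large numbers, for all
large $n$, the likelihood ratio $P_0^n/P_j^n$ is at most $e^{n(\kl(1/k,q)+\varepsilon)}$
outside an event of $P_0^n$-probability at most $1/(2k)$. Under $P_j^n$, the rule thus
selects $e_j$ with probability at least $\frac1{2k}e^{-n(\kl(1/k,q)+\varepsilon)}$. Letting
$\varepsilon\to0$ proves the claim.
\end{proof}

For example, if each run succeeds with probability $2/3$, then selection can drive the
failure probability to zero exactly when $C\ge2$. For success probability $3/4$, the
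threshold is $\sqrt3$.

\section{Conclusion}

\noindent\textbf{Summary.}
We determined the optimal factor of set-based robust distance approximation in Hilbert
spaces. It equals $\sqrt{2m/(m-1)}$ with $m=\lceil n/t\rceil-1$, and is thus a step function
of the fraction of outliers. It can be approached in polynomial time from pairwise distances
alone, and it gives the exact trade-off between accuracy and error exponent in confidence
amplification by selection. The input nearest to the geometric median attains this factor
when $t$ divides $n$. It also attains the best Byzantine robustness coefficient of any
selection rule when $n$ is even or $n\ge3t$.

\smallskip\noindent\textbf{Limitations.}
Our lower bound needs dimension at least $m$. In smaller dimension, Rado's theorem provides
a $0$-center, so Lemma~\ref{lem:round} gives the factor $\sqrt2$, but we do not determine
the optimum there. The exponent in the running time of Theorem~\ref{thm:ptas} is large, and
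we do not know whether the exact factor $C_m$ can be attained in polynomial time. Our
analysis of the rounded median assumes an exact geometric median. Finally,
Theorem~\ref{thm:kappa} leaves open the optimal coefficient for odd $n$ with $2t<n<3t$.

\end{document}
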